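\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tow}{tow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf e}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\xt}{\mathbf x_{\rm tr}}
\newcommand{\xr}{\mathbf x_{\rm re}}
\newcommand{\eps}{\epsilon}

\title{On the Number of Steps of PAMe for $L_1$-Norm PCA:\\
A Tower-Type Worst-Case Lower Bound in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

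\begin{document}
\maketitle

\begin{abstract}
The sign variable of the proximal alternating minimization method with extrapolation (PAMe) \cite{wang} for $L_1$-norm PCA stops after finitely many steps if the extrapolation parameter $\gamma$ is small \cite{yang}. For variants without the proximal term on the projection matrix, \cite{yang} also gives step bounds of order $F^{\max}/\tau$, where $F^{\max}$ is the optimal value and $\tau$ is the proximal parameter of the sign variable. It is shown here that, in exact arithmetic, PAMe itself has no step bound that is elementary in the size of the input. With $n=3m+6$ samples in $\mathbb R^4$ and three components, the index of the last sign change can exceed a tower of twos of height $m$. The data and the two proximal parameters are integers of magnitude $O(n^4)$, the full rank assumption holds at every step, and $F^{\max}/\tau=O(n^4)$. The bound holds for all $0\le\gamma\le10^{-4}$ and on a nonempty open set of initializers. It comes from a resonance in the polar decomposition, and the data are tuned to the proximal parameters.

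For one component and $\gamma=0$, an example in growing dimension gives a lower bound exponential in $F^{\max}/\tau$. Finally, an upper bound for PAMe is proved under two additional assumptions that exclude these examples.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is a standard way to reduce the dimension of data, but its squared criterion gives outliers a large influence. $L_1$-norm PCA uses absolute values instead: given $X\in\mathbb R^{d\times n}$, it maximizes $\|X^\top U\|_1$ over the $d\times K$ matrices $U$ with orthonormal columns. The problem is NP-hard \cite{mccoy,mark14}, so it is usually treated by iterative methods.

The fixed-point iteration of \cite{kwak} for $K=1$ was extended to general $K$ in \cite{nie}. The resulting non-greedy algorithm (NGA) alternates between a sign matrix $S$ and the projection matrix $U$. Finite termination was proved for a bit-flipping method in \cite{mark17} and for a kernel method with $K=1$ in \cite{kim}. PAMe \cite{wang} adds to NGA a proximal term with parameter $\tau$ on $S$, a proximal term with parameter $\beta$ on $U$, and an extrapolation with parameter $\gamma$. For small $\gamma$, each of its runs converges linearly \cite[Theorem 2]{wang}.

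Yang \cite{yang} studied the finite-step convergence of this family. He obtained explicit step bounds for NGA and for two variants with $\beta=0$, called $S$-PNGA and $S$-PAMe. The last two bounds are of order $F^{\max}/\tau$, where $F^{\max}$ is the optimal value; the one for $S$-PAMe assumes a small $\gamma$ and full column rank of $XS^k$. For PAMe he proved that $S^k$ is eventually constant when $\gamma<\min\{1,\beta\tau/\|X\|_2^2\}$. He remarked that a step bound may not be obtainable in this case \cite[Remark 4.1]{yang}, and he closed by asking for further study of the gap between the guarantees for NGA and for PAMe.

This work shows that the gap is real. Let $k^\star$ be the index from which $S^k$ is constant. A single sign change can be delayed by placing a sample very close to its switching threshold, but the length of the delay is then paid for in digits of the data. The question is how large $k^\star$ can be when the input is short. The following results are obtained, all in exact arithmetic.

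1. Let $d=4$, $K=3$ and $n=3m+6$. Whenever $\beta/\tau\ge Cm^4$, with $C$ an absolute constant, there are a data matrix and a nonempty open set of initializers for which $k^\star$ exceeds a tower of twos of height $m$, for every $\gamma\in[0,10^{-4}]$ (Theorem \ref{th:tower}). The signs change only $O(n)$ times, each $XS^k$ has full column rank, and the limit satisfies the first-order optimality criterion (FOC). One can take $X,\tau,\beta$ integral and of magnitude $O(n^4)$ (Corollary \ref{col:integer}).

2. For $K=1$, $\gamma=0$ and $d=n=m+1$, there is a rational input of polynomial size with $F^{\max}/\tau\le6m$ on which $k^\star=2^{\Omega(m)}$, for every fixed $\beta>0$ (Theorem \ref{th:K1}).

3. Suppose that $\gamma$ is small, that $\beta$ is below the smallest singular value of every $XS^k$, and that the polar factor of every $XS^k$ keeps a gap from the switching thresholds. Then $k^\star$ is at most of order $F^{\max}/\tau+nK$ times an explicit factor that is logarithmic in the inverse gap (Theorem \ref{th:upper}).

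Table \ref{tab:results} lists these results.

\begin{table}[htbp]
\centering\small
\caption{Bounds on the stopping index $k^\star$ of PAMe.}\label{tab:results}
\begin{tabular}{llll}
\toprule
Dimensions & Result & Theorem & Conditions\\
\midrule
$d=4$, $K=3$ & Example: tower of height $n/3-2$ & \ref{th:tower} & $\beta/\tau\ge Cn^4$, $\gamma\le10^{-4}$\\
$d=n$, $K=1$ & Example: $2^{\Omega(F^{\max}/\tau)}$ & \ref{th:K1} & $\tau=1$, fixed $\beta>0$, $\gamma=0$\\
Any & Upper bound & \ref{th:upper} & Small $\beta,\gamma$; threshold gap\\
\bottomrule
\end{tabular}
\end{table}

We know of no published superpolynomial lower bound for PAMe. The closest results concern other iterations and are exponential: the transients of symmetric threshold networks \cite{goles}, the $k$-means method in the plane \cite{vattani}, and gradient descent along a chain of saddle points \cite{du}. Components that wake and reset one another appear in \cite{vattani}. The idea of letting one slow phase shrink a coordinate that governs the next phase is from \cite{du}, where each phase is longer than the previous one by a constant factor. In our main example each phase is exponentially longer than the whole run before it. The reason is a resonant term in the sense of Poincar\'e and Dulac \cite{arnold}, which we exhibit in the $U$-step of PAMe.

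Section \ref{sec:pre} recalls the polar decomposition and the algorithm. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:con} concludes.

\emph{Notation.} Vectors are bold lowercase letters, the $\e_i$ are the standard basis vectors, and $\bu_j$ is the $j$-th column of $U$. We write $\st(d,K)=\{U\in\mathbb R^{d\times K}\mid U^\top U=I\}$. The entrywise $L_1$, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\sigma_{\min}$ is the $K$-th singular value of a $d\times K$ matrix. The tower function is given by $\tow(1)=2$ and $\tow(i+1)=2^{\tow(i)}$. All constants in $O(\cdot)$ are absolute.

The function $\sgn$ acts entrywise. At each occurrence, $\sgn(0)$ may be any of $-1,0,1$. This covers the conventions of both \cite{wang} and \cite{yang}.

\section{Preliminaries}\label{sec:pre}

\subsection{Polar decomposition}

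Each $C\in\mathbb R^{d\times K}$ with $d\ge K$ can be written as $C=UH$ with $U\in\st(d,K)$ and $H$ symmetric positive semidefinite \cite{higham}. We write $U=\PD(C)$. Such a $U$ maximizes $\ip{C}{\cdot}$ over $\st(d,K)$. On matrices of rank $K$ we have $\PD(C)=C(C^\top C)^{-1/2}$. There the map is real analytic and satisfies
\begin{equation}\label{eq:pd}
\PD(PCQ)=P\PD(C)Q,\qquad \PD\big(\beta\PD(C)+C\big)=\PD(C)
\end{equation}
for orthogonal $P,Q$ and $\beta\ge0$.

\begin{lemma}\label{lem:lip}
If $C$ has rank $K$, then $\|\PD(C')-\PD(C)\|_F\le2\|C'-C\|_F/\sigma_{\min}(C)$ for every $C'$.
\end{lemma}
\begin{proof}
Let $C=UH$ and $U'=\PD(C')$. As in \cite[Lemma 2.1]{yang},
\[
\ip{C}{U-U'}=\tfrac12\|(U-U')H^{1/2}\|_F^2\ge\tfrac12\sigma_{\min}(C)\|U-U'\|_F^2 .
\]
Since $\ip{C'}{U-U'}\le0$, the left side is at most $\|C-C'\|_F\|U-U'\|_F$.
\end{proof}

\subsection{$L_1$-norm PCA and PAMe}

The columns of $X\in\mathbb R^{d\times n}$ are the samples, and $F^{\max}=\max\{\|X^\top U\|_1\mid U\in\st(d,K)\}$. A subgradient of the objective at $U$ is a matrix $XS$, where $S\in[-1,1]^{n\times K}$ agrees with the sign of $X^\top U$ on the nonzero entries of $X^\top U$. Following \cite{yang}, $U$ is a KKT point if some subgradient equals $U\Lambda$ with $\Lambda$ symmetric. It is a FOC point if $\Lambda$ can also be taken positive semidefinite.

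Given $\tau,\beta>0$, $\gamma\in[0,1)$, a sign matrix $S^0$, and $U^{-1}=U^0\in\st(d,K)$, PAMe computes
\begin{equation}\label{alg:pame}
\boxed{\quad{\rm(PAMe)}\qquad
\begin{aligned}
E^k&=U^k+\gamma(U^k-U^{k-1}),\\
S^{k+1}&=\sgn(\tau S^k+X^\top E^k),\\
U^{k+1}&=\PD(\beta U^k+XS^{k+1}).
\end{aligned}\quad}
\end{equation}
The \emph{stopping index} $k^\star$ is the least $k$ with $S^k=S^{k+1}=\cdots$. Multiplying $X,\tau,\beta$ by a common positive number leaves the iterates unchanged.

\section{Lower Bounds on the Number of Steps of PAMe}\label{sec:lower}

The main example has three columns with different roles. The second column converges geometrically to a fixed vector during the whole run, so its error $a$ records the elapsed time. The first column approaches a point that lies exactly on a switching threshold. A resonance makes it cross the threshold after about $a^{-2}$ steps. The third column detects the crossing, advances a counter, and sends the first column back. The wait then begins again with a far smaller $a$.

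\subsection{A resonance in the $U$-step}

Let $d=4$, $K=3$, $\beta=2$, and
\[
J=[\e_1,\e_2,\e_3],\qquad A_0=[7\e_1,\ \e_2,\ 889\e_3].
\]
Then $2J+A_0=J\diag(h_1,h_2,h_3)$ with $(h_1,h_2,h_3)=(9,3,891)$. The tangent space of $\st(4,3)$ at $J$ consists of the matrices whose upper $3\times3$ block is skew. Hence the six entries below the diagonal,
\[
a=U_{42},\quad b=U_{21},\quad c=U_{32},\qquad y=U_{41},\quad w=U_{31},\quad z=U_{43},
\]
are analytic coordinates near $J$. Put $\varrho=\max\{|a|,|b|,|c|\}$ and $\eta=\max\{|c|,|w|,|z|\}$. When $a\ne0$, also put
\[
\xi=b/a,\qquad\chi=c/a,\qquad\zeta=\xi+\tfrac7{10}y,\qquad
\omega=\max\{|a|,|\xi|,|\chi|,|y|,|w|,|z|\}.
\]

\begin{lemma}[One step]\label{lem:step}
Let the second row and the second column of $B\in\mathbb R^{4\times3}$ be zero. Let $\|B\|_F\le\delta$ and $\|U-J\|_F\le\delta$ with $\delta$ sufficiently small, and set $U^+=\PD(2U+A_0+B)$.
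\begin{enumerate}
\item We have $\varrho^+\le0.7\varrho$ and, up to errors $O(\delta^2)$,
\[
y^+=\frac{2y+B_{41}}9,\qquad w^+=\frac{4w+B_{31}-B_{13}}{900},\qquad z^+=\frac{2z+B_{43}}{891}.
\]
The distance to $\PD(A_0+B)$, in the maximum norm of the six coordinates, is multiplied by at most $0.7$.
\item If $a\ne0$ and $\omega\le\delta$, then $a^+\ne0$, $\omega^+=O(\delta)$, and $\zeta^+=\frac12\zeta+\frac1{20}B_{41}+O(\delta^2)$.
\item If in addition all entries of $B$ other than $B_{33}$ vanish, then
\begin{align*}
a^+&=\big(\tfrac23+O(\omega^2)\big)a,\qquad \eta^+\le\tfrac1{100}\eta,\qquad|\chi^+|\le\tfrac1{100}|\chi|+O(\eta),\\
\xi^+&=\big(\tfrac12+O(\omega^2)\big)\xi+\big(\tfrac7{36}+O(\omega^2)\big)y+O(\omega\eta),\\
y^+&=\big(\tfrac29+O(\omega^2)\big)y+\big(\tfrac2{27}+O(\omega^2)\big)a^2\xi+O(\omega\eta).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $U^+_{ij}$, $i>j$, in a convergent power series in the six coordinates and the entries of $B$. Regard a variable with indices $p,q$ as an edge between the vertices $p,q\in\{1,2,3,4\}$, and as a loop if $p=q$. Changing the signs of row $p$ and, if $p\le3$, of column $p$ fixes $J$ and $A_0$, and it commutes with $\PD$ by \eqref{eq:pd}. Therefore:
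\begin{equation}\label{eq:parity}
\text{in each monomial of $U^+_{ij}$, the vertices of odd degree are exactly $i$ and $j$.}
\end{equation}

Item 1: Write $U^+H=2U+A_0+B$ with $H$ symmetric. To first order, the upper block of $U-J$ is skew, and so is that of $U^+-J$. The fourth row, and the difference of the entries $(i,j)$ and $(j,i)$, then give to first order
\[
h_jU^+_{4j}=2U_{4j}+B_{4j},\qquad (h_i+h_j)U^+_{ij}=4U_{ij}+B_{ij}-B_{ji}\quad(j<i\le3).
\]
This proves the three formulas. The Jacobian in $(a,b,c,y,w,z)$ at $(U,B)=(J,0)$ is
\[
\diag\big(\tfrac23,\tfrac13,\tfrac4{894},\tfrac29,\tfrac1{225},\tfrac2{891}\big).
\]
So the map is $0.7$-Lipschitz near $J$, and $\PD(A_0+B)$ is a fixed point by \eqref{eq:pd}. The only edges at vertex 2 are $a,b,c$. By \eqref{eq:parity}, every monomial of $a^+,b^+,c^+$ contains one of them, whence $\varrho^+\le(\frac23+O(\delta))\varrho$.

Item 2: We first compute some quadratic coefficients. Suppose that $c=w=z=0$ and that only $B_{41}$ and $B_{33}$ may be nonzero. The third row and column then split off, and $B_{33}$ plays no role. In the remaining block, the diagonal entries of $U$, $U^+$ and $H$ have no first-order terms. Modulo terms of degree three, orthogonality gives $U_{12}=-b-ay$ and $U^+_{12}=-b^+-a^+y^+$. The entries $(2,1)$, $(1,2)$, $(4,1)$ of $U^+H=2U+A_0+B$ read
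\[
9b^++H_{12}=2b,\qquad H_{12}+3U^+_{12}=2U_{12},\qquad 9y^++a^+H_{12}=2y+B_{41}.
\]
To first order $a^+=\frac23a$ and $H_{12}=-b$. Hence, modulo terms of degree three,
\begin{equation}\label{eq:quad}
b^+=\tfrac13b+\tfrac16a(y-y^+),\qquad y^+=\tfrac29y+\tfrac19B_{41}+\tfrac2{27}ab.
\end{equation}

Now let $U,B$ be as in item 2, so that $|b|,|c|\le\delta|a|$. Since every monomial of $a^+,b^+,c^+$ contains $a$, $b$ or $c$, we get $a^+=(\frac23+O(\delta))a$ and $c^+=O(\delta|a|)$. By \eqref{eq:parity}, the monomials of $b^+$ other than $b$, $ay$ and $aB_{41}$ sum to $O(\delta^2|a|)$. Thus \eqref{eq:quad} gives $\xi^+=\frac12\xi+\frac14(y-y^+)+O(\delta^2)$. Adding $\frac7{10}y^+$ and using item 1 proves the formula for $\zeta^+$.

Item 3: Treat $B_{33}$ as a parameter. By \eqref{eq:parity}, each monomial of $U^+_{ij}$ contains a simple path from $i$ to $j$. After this path is removed all degrees are even, so either no edge or at least two edges remain. Hence $U^+_{ij}$ is a sum over the five simple paths from $i$ to $j$, each multiplied by its Taylor coefficient plus $O(\omega^2)$. The paths are
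\[
\begin{array}{ll}
a^+:\ a,\ yb,\ zc,\ ywc,\ zwb;\qquad & b^+:\ b,\ ay,\ cw,\ azw,\ czy;\\
y^+:\ y,\ ab,\ zw,\ acw,\ zcb; & c^+:\ c,\ wb,\ za,\ wya,\ zyb.
\end{array}
\]
By \eqref{eq:quad}, the coefficient of $ay$ in $b^+$ is $\frac7{54}$ and that of $ab$ in $y^+$ is $\frac2{27}$. These two numbers and the linear coefficients $\frac23,\frac13,\frac29$ do not depend on $B_{33}$. The formulas for $a^+$ and $y^+$ follow, and division by $a^+$ gives those for $\xi^+$ and $\chi^+$. Finally, every monomial of $c^+,w^+,z^+$ has an edge at vertex 3, and the three linear coefficients are below $\frac1{200}$. So $\eta^+\le(\frac1{200}+O(\omega))\eta$.
\end{proof}

The rates of $a$, $b$ and $y$ satisfy $\frac23\cdot\frac13=\frac29$. Thus the term $ab$ in \eqref{eq:quad} drives $y$ at exactly its own rate of decay. The next lemma describes the effect, with an error that is uniform in time.

\begin{lemma}[Resonant drift]\label{lem:drift}
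Iterate the map of Lemma \ref{lem:step}, item 3, from a point satisfying its hypotheses, with $\delta$ sufficiently small. Let subscripts count the steps. Then for all $i\ge0$ we have $a_i\ne0$,
\[
\omega_i=O(\delta\,0.7^i),\qquad\eta_i\le100^{-i}\eta_0,\qquad b_i=O(\delta\,3^{-i}),
\]
and
\begin{equation}\label{eq:drift}
(9/2)^iy_i=y_0+\nu i+O(\delta^2),
\end{equation}
where $\nu=\frac13a_0^2\big(\zeta_0+O(\delta^2)\big)$ does not depend on $i$.
\end{lemma}

\begin{proof}
Let $M$ be a large absolute constant. Since $\frac12+\frac7{36}<0.7$, item 3 shows that each step multiplies $\max\{|a|,|\xi|,|\chi|,|y|,M\eta\}$ by at most $0.7$. So item 3 applies at all steps, and the bounds on $\omega_i$ and $\eta_i$ hold. In particular $\omega_i^2=O(\delta^22^{-i})$, and therefore
\[
(3/2)^ia_i=\alpha\big(1+O(\delta^22^{-i})\big)\quad\text{for some }\alpha=a_0\big(1+O(\delta^2)\big).
\]
Put $\Xi_i=2^i\xi_i$, $Y_i=(9/2)^iy_i$ and $R_i=1+|\Xi_i|+|Y_i|$. Item 3 becomes
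\begin{align}
\Xi_{i+1}-\Xi_i&=\tfrac7{18}(4/9)^iY_i+O(\delta^22^{-i}R_i),\label{eq:Xi}\\
Y_{i+1}-Y_i&=\tfrac13\alpha^2\Xi_i+O(\delta^22^{-i}R_i).\label{eq:Y}
\end{align}
These give $R_{i+1}\le(1+(4/9)^i+O(\delta^2))R_i$, so $R_i=O(1.1^i)$. Both error terms are thus $O(\delta^20.55^i)$, and \eqref{eq:Y} gives $Y_i=y_0+O(\delta^21.1^i)$. Substituting this in \eqref{eq:Xi} yields
\[
\Xi_{i+1}-\Xi_i=\tfrac7{18}(4/9)^iy_0+O(\delta^20.55^i).
\]
Hence $\Xi_i=\Xi+O(0.55^i)$ with $\Xi=\xi_0+\frac7{10}y_0+O(\delta^2)$. This proves the bound on $b_i=a_i\xi_i$. Now \eqref{eq:Y} reads $Y_{i+1}-Y_i=\frac13\alpha^2\Xi+O(\delta^20.55^i)$. Summation gives \eqref{eq:drift} with $\nu=\frac13\alpha^2\Xi$.
\end{proof}

\subsection{The data matrix}\label{sec:data}

Fix $m\ge1$ and a sufficiently large absolute integer $C_0$. Keep $\beta=2$ and set
\[
N=C_0m^2,\qquad\eps=1/N,\qquad\delta=m\eps,\qquad 0<\tau\le\eps^2 .
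\]
Note that $\delta^2=\eps/C_0$, so an error $O(\delta^2)$ is as small a fraction of $\eps$ as we wish.

There are $3m+2$ \emph{small samples}: a trigger, a reset sample, and $m$ groups of three counters. They are
\begin{align*}
\xt&=\tau\e_1+\eps(180\e_3+18\e_4),\\
\xr&=-45\eps^2\e_1-\eps(90\e_3+9\e_4),\\
\bx_{i,r}&=\eps(-90q_r\e_1+889\e_4)-2(\theta_r+2667i)\eps^2\e_3,\qquad0\le i<m,\quad r=1,2,3,
\end{align*}
where
\[
(q_1,q_2,q_3)=(1,-9,8),\qquad(\theta_1,\theta_2,\theta_3)=(14,360,1200).
\]
Each has norm $O(\eps)$ and is orthogonal to $\e_2$. Their rows in the sign matrix will have the form
\begin{equation}\label{eq:rows}
\xt:\ (s_{\rm tr},1,1),\qquad\xr:\ (s_{\rm re},-1,-1),\qquad\bx_{i,r}:\ (-\sgn q_r,1,s_{i,r}).
\end{equation}
We call $s_{\rm tr},s_{\rm re},s_{i,r}$ the \emph{switches}. A switch is \emph{on} if it equals $1$ and \emph{off} if it equals $-1$. All other entries of the sign matrix are called \emph{frozen}.

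Let $B_0=O(\delta)$ be the contribution of the small samples to $XS$ when their rows are \eqref{eq:rows} with all switches off. Let $\mathbf p_1,\dots,\mathbf p_4$ be the vectors in $\{\pm1\}^3$ whose entries have product $1$, so that $\sum_l\mathbf p_l\mathbf p_l^\top=4I$. The last four samples are the \emph{anchors} $\frac14(A_0-B_0)\mathbf p_l$, with frozen rows $\mathbf p_l^\top$. This defines $X\in\mathbb R^{4\times(3m+6)}$, and $XS=A_0$ when all switches are off.

Suppose that the counters that are on are the groups $i<j$ and the first $\ell$ members of group $j$, and that the others are off. Put $\kappa=(1+s_{\rm tr})-\frac12(1+s_{\rm re})$. Then $XS=A_0+B$, where the second row and column of $B$ vanish, $B_{11},B_{33}=O(\delta^2)$, and
\begin{equation}\label{eq:B}
B_{41}=18\kappa\eps,\quad B_{31}=180\kappa\eps,\quad B_{13}=-180\eps\sum_{r\le\ell}q_r,\quad B_{43}=1778(3j+\ell)\eps .
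\end{equation}
We say that $S$ is in \emph{rest state $j$}, $0\le j\le m$, if the groups $i<j$ are on and all other switches are off. Since $q_1+q_2+q_3=0$, in rest state $j$ we have exactly
\begin{equation}\label{eq:rest}
XS=[7\e_1,\ \e_2,\ \sigma_j\mathbf f_j],\qquad\mathbf f_j=\cos\psi_j\,\e_3+\sin\psi_j\,\e_4,
\end{equation}
for some $\sigma_j=889+O(\delta^2)$ and $\psi_j=6j\eps+O(\delta^2)$.

The initializers are taken from the nonempty, relatively open set
\[
\mathcal U=\{U\in\st(4,3)\text{ in the coordinate neighborhood of }J\mid a>0,\ \omega<\tau\}.
\]

\subsection{The length of the run}

\begin{theorem}[Tower-type lower bound for PAMe \eqref{alg:pame}]\label{th:tower}
There is an absolute integer $C_0$ with the following property. Let $m\ge1$, $N=C_0m^2$, $\tau>0$ and $\beta\ge2N^2\tau$. Then there are $X\in\mathbb R^{4\times(3m+6)}$ with $F^{\max}=O(\beta)$ and a nonempty open set $\mathcal U\subset\st(4,3)$ such that the following statements hold for all $U^0\in\mathcal U$, $S^0=\sgn(X^\top U^0)$ and $0\le\gamma\le10^{-4}$:
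\begin{enumerate}
\item The sign matrix changes at most $6m+2$ times, and $\sigma_{\min}(XS^k)=\beta/2$ for all $k$.
\item $U^k$ converges to $U^\infty=\PD(XS^{k^\star})$, which is a FOC point.
\item There is an index $k$ with $\tow(m)\le k<k^\star$ and $\|U^k-U^\infty\|_F\ge1/N$.
\item With $X,\tau,\beta,\gamma$ fixed, $k^\star$ is unbounded as $U^0$ ranges over $\mathcal U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\beta=2$. Then $\tau\le\eps^2$, and we take $X$ and $\mathcal U$ from Section \ref{sec:data}. The sum of the norms of the samples is $O(1)$, so $F^{\max}=O(1)$. Let $a^0\in(0,\tau)$ be the coordinate $a$ of $U^0$.

\emph{Step 1: the frozen entries.} Suppose that $U^k$ and $U^{k-1}$ are $J+O(\delta)$ and have $\varrho<\tau$. The $l$-th anchor has inner product $\frac14(A_0)_{jj}(\mathbf p_l)_j+O(\delta)$ with column $j$ of $E^k$. Up to $O(\eps\delta)$, the inner products of $\xt$ and $\xr$ with column 3 are $180\eps$ and $-90\eps$, and that of $\bx_{i,r}$ with column 1 is $-90q_r\eps$. All of these have the prescribed signs. By orthogonality $U_{12}=O(\varrho)$, so every small sample has inner product $O(\eps\tau)$ with column 2 of $E^k$. This is below $\tau$ in modulus and cannot change a sign. Thus the frozen entries are preserved.

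At $U^0$, a small sample $\bx$ satisfies $\bx^\top\bu_2=a^0(x_4+O(\eps\tau))$, which has the sign in \eqref{eq:rows}. Also $\xt^\top\bu_1=\tau+O(\eps\tau)>0$, while the inner products belonging to the other switches are negative. So $S^0=S^1$ has the prescribed frozen entries, the trigger is on, and all other switches are off.

The induction below keeps $U^k=J+O(\delta)$. By Lemma \ref{lem:step}, it therefore also keeps
\begin{equation}\label{eq:register}
\varrho(U^k)\le0.7^ka^0,
\end{equation}
and the frozen entries never change.

\emph{Step 2: the linear model.} In round $j$, $0\le j\le m$, we use the scaled variables
\[
\bar y=\frac y{2\eps},\qquad\bar w=\frac{5w}\eps,\qquad\bar z=\frac z{2\eps}-3j,\qquad\bar\zeta=\frac\zeta\eps .
\]
Let $(\kappa,\ell)$ describe the new sign matrix. By Lemma \ref{lem:step} and \eqref{eq:B}, up to errors $O(1/C_0)$,
\begin{equation}\label{eq:linear}
\bar y^+=\tfrac29\bar y+\kappa,\quad
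\bar w^+=\tfrac1{225}\bar w+\kappa+\sum_{r\le\ell}q_r,\quad
\bar z^+=\tfrac2{891}\bar z+\tfrac{889}{891}\ell,\quad
\bar\zeta^+=\tfrac12\bar\zeta+\tfrac9{10}\kappa .
\end{equation}
Put $P_r=889\bar z+9q_r\bar w$. Using $U_{13}=-w+O(\delta^2)$, we obtain, up to errors $O(\eps^2/C_0)$,
\begin{equation}\label{eq:read}
\begin{gathered}
\xt^\top\bu_1=\tau+36\eps^2(\bar y+\bar w),\qquad
\xr^\top\bu_1=-18\eps^2(\bar y+\bar w+2.5),\\
\bx_{i,r}^\top\bu_3=2\eps^2\big(P_r-\theta_r-2667(i-j)\big).
\end{gathered}
\end{equation}

We construct times $0=k_0<k_1<\dots<k_m$ with the following properties.
\begin{itemize}
\item[(a)] In $S^{k_j}$, all switches other than the trigger are as in rest state $j$. If $j\ge1$, the trigger is off in $S^{k_j}$. It is not off in $S^{k_j+1}$.
\item[(b)] At times $k_j$ and $k_j-1$, the numbers $y$, $w$ and $z-6j\eps$ are $O(\delta^2)$. At time $k_j$ we have $a\ne0$, $\xi=O(\delta^2)$ and $\chi=O(\delta)$.
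\end{itemize}
Both hold for $j=0$. Assume that they hold for some $j<m$.

\emph{Step 3: the switching phase.} Table \ref{tab:run} lists an orbit of \eqref{eq:linear}. By (b), time $k_j$ corresponds to row $0$. If the trigger becomes $1$, the next iterate corresponds to row $1$. If a tie makes it $0$, row $0'$ is inserted first. This adds $(2/9)^t$, $225^{-t}$ and $0.9\cdot2^{-t}$ to $\bar y$, $\bar w$ and $\bar\zeta$ in row $t\ge1$. All estimates below cover both cases.

\begin{table}[htbp]
\centering\small
\caption{The switching phase, with rounded values.}\label{tab:run}
\begin{tabular}{c|rr|rrrr|rrr}
\toprule
$t$&$\kappa$&$\ell$&$\bar y$&$\bar w$&$\bar z$&$\bar\zeta$&$P_1$&$P_2$&$P_3$\\
\midrule
$0$&&$0$&$0$&$0$&$0$&$0$&$0$&$0$&$0$\\
$0'$&$1$&$0$&$1$&$1$&$0$&$0.9$&$9$&$-81$&$72$\\
$1$&$2$&$0$&$2$&$2$&$0$&$1.8$&$18$&$-162$&$144$\\
$2$&$2$&$1$&$2.4444$&$3.0089$&$0.9978$&$2.7$&$914$&$643$&$1104$\\
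$3$&$2$&$2$&$2.5432$&$-5.9866$&$1.9978$&$3.15$&$1722$&$2261$&$1345$\\
$4$&$-1$&$3$&$-0.4348$&$-1.0266$&$2.9978$&$0.675$&$2656$&$2748$&$2591$\\
$5$&$0$&$3$&$-0.0966$&$-0.0046$&$3.0000$&$0.3375$&$2667$&$2667$&$2667$\\
\bottomrule
\end{tabular}
\end{table}

By \eqref{eq:read}, each row produces the switches of the next one:
\begin{itemize}
\item We have $P_r>\theta_r$ exactly in the rows $t\ge r$. So the counters of group $j$ turn on one at a time.
\item In all rows, $\theta_r-2667<P_r<\theta_r+2667$. So the other groups do not change.
\item We have $\bar y+\bar w<-2.5$ only in row 3. So the reset switch is on only in row 4.
\item The sum $\bar y+\bar w$ is positive in rows $0',1,2$, below $-3$ in row 3, and below $-0.1$ in rows 4 and 5. So the trigger is on in rows 1--3 and is off in rows 4 and 5 and at the step after row 5.
\end{itemize}
In each of these comparisons the argument of $\sgn$, including its term $\tau S^k$ but without errors and extrapolation, has modulus at least $3\eps^2$. The only sign not decided in this way is that of the trigger after row $0$, which is given by (a). The quantities \eqref{eq:read} change by less than $4000\eps^2$ between consecutive rows, so extrapolation contributes at most $0.4\eps^2$. The errors accumulated in at most six steps are $O(\eps^2/C_0)$. Hence PAMe follows the table, and at row 5 it is in rest state $j+1$.

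\emph{Step 4: the waiting phase.} Rotate the $(\e_3,\e_4)$-plane so that $\mathbf f_{j+1}$ becomes $\e_3$. The angle is $O(\delta)$. This changes $y$, $w$ and $\xi$ by $O(\delta^2)$, replaces $z$ by $z-6(j+1)\eps+O(\delta^2)$, multiplies $a$ by $1+O(\delta^2)$, and keeps $\chi=O(\delta)$. Let the subscript $i$ count steps from row 5 in these new coordinates. By \eqref{eq:pd} and \eqref{eq:rest}, Lemma \ref{lem:drift} applies, with a constant multiple of $\delta$, until the next sign change. Row 5 and \eqref{eq:register} give
\begin{equation}\label{eq:start}
-0.2\eps\le y_0\le-0.19\eps,\qquad\eta_0\le0.001\eps,\qquad
0<\nu\le\tfrac17a_0^2\eps\le0.1\,\eps\,2^{-k_j}(a^0)^2 .
\end{equation}
Lemma \ref{lem:drift} gives $|y_i|\le|y_0|+O(\delta^2)$ and $\eta_i\le\eta_0$. So in the original coordinates $|\bar y+\bar w|\le0.2$ and $|P_r-2667|\le2$ during the wait. By \eqref{eq:read}, only the trigger can change.

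In the new coordinates $\xt=\tau\e_1+\eps(g_3\e_3+g_4\e_4)$, with $g_3=180+O(\delta)$ and $g_4=18+O(\delta)$. Thus we have the exact identity
\[
\xt^\top\bu_1-\tau=\tau(U_{11}-1)+\eps(g_3w_i+g_4y_i).
\]
By Lemma \ref{lem:drift}, $0\le1-U_{11}\le b_i^2+w_i^2+y_i^2=O(\delta^2(2/9)^i)$. Define
\[
G_i=(9/2)^i\,\frac{\xt^\top\bu_1-\tau}{g_4\eps}.
\]
Then \eqref{eq:drift} yields, uniformly in $i$,
\[
|G_i-y_0-\nu i|\le11\eta_0+O(\delta^2)\le0.02\eps .
\]
The trigger is off, so for $i\ge1$ the argument of its sign update is a positive multiple of
\begin{equation}\label{eq:trigger}
(1+\gamma)G_i-\tfrac92\gamma G_{i-1}.
\end{equation}
While $\nu i\le0.1\eps$, we have $G_i\le-0.07\eps$ and $G_{i-1}\ge-0.22\eps$, so \eqref{eq:trigger} is negative. If the signs never changed, \eqref{eq:trigger} would tend to $+\infty$, because $\nu>0$. Hence there is a first time $k_{j+1}$ in this phase at which the update moves the trigger away from $-1$. Its subscript satisfies $i>0.1\eps/\nu$. By \eqref{eq:start},
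\begin{equation}\label{eq:recursion}
k_{j+1}\ge i\ge2^{k_j}(a^0)^{-2}.
\end{equation}

Property (a) now holds for $j+1$. Since $i\ge\eps^{-4}>1+1/\delta$, at times $k_{j+1}$ and $k_{j+1}-1$ the new coordinates satisfy $\omega=O(\delta\,0.7^{1/\delta})$. This is at most $\delta^2$ when $C_0$ is large. Rotating back gives (b), with constants that come only from the rotation. In particular, the constants do not grow with $j$. This completes the induction.

\emph{Step 5: the last round.} For $j=m$ no group is left to turn on. After row $0$, and possibly row $0'$, we have $\kappa=2$ and $\ell=0$. The first three recursions in \eqref{eq:linear} need only item 1 of Lemma \ref{lem:step}. They are contractions, so their accumulated errors stay $O(1/C_0)$. Up to such errors,
\[
2\le\bar y\le\tfrac{18}7,\qquad2\le\bar w\le2.01,\qquad\bar z=0
\]
at all later times, and by \eqref{eq:read} no switch changes again. There are at most six changes in each earlier round and two in this one. The singular values of $XS^k$ are $1$, $7+O(\delta)$ and $889+O(\delta)$. This proves item 1.

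By Lemma \ref{lem:step}, $U^k\to U^\infty=\PD(XS^{k^\star})$. The second column of $U^\infty$ is $\e_2$, which is orthogonal to the small samples. By Step 1 and \eqref{eq:read}, every other entry of $X^\top U^\infty$ is nonzero and has the sign given by $S^{k^\star}$. So $XS^{k^\star}$ is a subgradient at $U^\infty$, which proves item 2.

Inequality \eqref{eq:recursion} gives $k_1\ge(a^0)^{-2}\ge2$ and $k_m\ge\tow(m)$, and (a) gives $k^\star>k_m$. The entry $y$ is $O(\delta^2)$ at time $k_m$ and $\frac{36}7\eps+O(\delta^2)$ in the limit. This proves item 3. Letting $a^0\to0$ proves item 4.
\end{proof}

\begin{corollary}\label{col:integer}
For each $n=3m+6$ with $m\ge1$, there are $X\in\mathbb Z^{4\times n}$, positive integers $\tau,\beta$, and a rational $U^0\in\st(4,3)$ with the following properties. All numerators and denominators in the input are $O(n^4)$, and $F^{\max}/\tau=O(n^4)$. With $S^0=\sgn(X^\top U^0)$ and any $\gamma\in[0,10^{-4}]$, we have $\tow(m)<k^\star<\infty$. In particular, no tower of exponentials of fixed height in the input length bounds $k^\star$, even for $\gamma=0$.
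\end{corollary}
\begin{proof}
Take $\tau=\eps^2$ in Section \ref{sec:data}. All entries of $X$ then lie in $\frac14\eps^2\mathbb Z$. Multiplying by $4N^2$ gives integral data with $\tau=4$ and $\beta=8N^2$. For $p=2N^2$, the matrix with columns $\e_1$, $((p^2-1)\e_2+2p\e_4)/(p^2+1)$ and $\e_3$ belongs to $\mathcal U$.
\end{proof}

\begin{remark}
For these data $\beta\tau/\|X\|_2^2<10^{-4}$, so all constant extrapolation parameters allowed in \cite[Theorem 2]{wang} and in the proof of \cite[Proposition 4.1]{yang} are covered. Item 3 of Theorem \ref{th:tower} also limits the constants in linear convergence. If $\|U^k-U^\infty\|_F\le Cq^k$ for all $k$, with $0<q<1$, then $\log(CN)/\log(1/q)\ge\tow(m)$. The condition $\beta<\sigma_{\min}(XS^{k^\star})$, which \cite{yang} uses to obtain a FOC point, fails here, although that conclusion holds.
\end{remark}

\begin{remark}
Stopping during a wait and returning $V=\PD(XS^k)=[\e_1,\e_2,\mathbf f_j]$ does not give a KKT point. The first column of $X^\top V$ has no zero entry, and $\xt^\top\e_1=\tau>0$. So every subgradient at $V$ has first column $7\e_1+2\xt$, which is not in the range of $V$.
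\end{remark}

\medskip\noindent{\bf $K=1$ case.} The resonance above uses two columns and a value of $\beta$ above the smallest singular value. An exponential lower bound needs neither.

\begin{theorem}[Exponential lower bound when $K=1$]\label{th:K1}
Let $m\ge4$, $d=n=m+1$, $\tau=1$ and $\gamma=0$. There are rational $X$ and $\bu^0$, with $O(m\log m)$ bits per entry, and $\bs^0\in\{\pm1\}^n$, such that $F^{\max}\le6m$ and the following holds for every $\beta>0$. We have $\|X\bs^k\|\ge m$ for all $k$, the iterates $\bu^k$ converge to a global maximizer, and
\[
k^\star>\frac{2^m-2}{\log_2(1+6m/\beta)} .
\]
\end{theorem}

\begin{proof}
Number the coordinates and the samples from $0$ to $m$. Let $\cos\phi=(m^2-1)/(m^2+1)$ and $\sin\phi=2m/(m^2+1)$. Put $\bv_0=\e_0$, $L_0=m$, and for $1\le j\le m$,
\[
\bv_j=\cos\phi\,\bv_{j-1}+\sin\phi\,\e_j,\qquad L_j=\frac{L_{j-1}+2}{\cos\phi},\qquad\rho_j=\tfrac12L_j\sin\phi .
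\]
The samples are
\[
\bx_j=\tfrac12(L_j\bv_j-L_{j-1}\bv_{j-1})=\bv_{j-1}+\rho_j\e_j\quad(1\le j\le m),\qquad\bx_0=L_0\bv_0+\sum_{j=1}^m\bx_j .
\]
Since $\cos^m\phi\ge\frac12$, we have $m\le L_j\le6m$ and $1<\rho_j\le6$. If $s_0=\dots=s_j=1$ and the other signs are $-1$, then $X\bs=L_j\bv_j$. All samples are entrywise nonnegative, so $F^{\max}=L_m$, attained at $\bv_m$. Take
\[
\bs^0=(1,-1,\dots,-1),\qquad\bu^0=\frac{(1-mt^2,2t,\dots,2t)}{1+mt^2},\qquad t=\frac1{100m^2},
\]
and let $r_k$ be the last coordinate of $\bu^k$.

Let $k_j$ be the first $k$ with $s_j^{k+1}\ne-1$. We show that $0=k_1<\dots<k_m<\infty$. First, $\bx_1^\top\bu^0=1+(\rho_1-mt)r_0>1$. Next, suppose that up to time $k$ only $s_1,\dots,s_j$ have left $-1$, one at a time and in this order, where $j<m$. The iterates so far are entrywise positive, so a sign that is $0$ or $1$ equals $1$ from the next step on. For $j\ge1$ it follows that $X\bs^k$ is $L_j\bv_j$, or $\frac12(L_{j-1}\bv_{j-1}+L_j\bv_j)$ just after a tie. Both have norm between $m$ and $6m$. All coordinates of $\bu^k$ beyond the $j$-th equal $r_k$, and
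\begin{equation}\label{eq:r}
r_k=\mu_kr_{k-1},\qquad\mu_k=\frac{\beta}{\|\beta\bu^{k-1}+X\bs^k\|}\in\Big[\frac\beta{\beta+6m},\ \frac\beta{\sqrt{\beta^2+m^2}}\Big].
\end{equation}
For $i\ge j+2$ we have $\bx_i^\top\bu^k\le\cos\phi+(m\sin\phi+6)r_k<1$, so $s_i$ stays $-1$. The argument of the update of $s_{j+1}$ is
\begin{equation}\label{eq:next}
\bx_{j+1}^\top\bu^k-1=\rho_{j+1}r_k-\tfrac12\|\bu^k-\bv_j\|^2 .
\end{equation}
While $X\bs^k=L_j\bv_j$, the component of $\bu^k$ orthogonal to $\bv_j$ is multiplied by $\mu_k$, just as $r_k$ is. The last term of \eqref{eq:next} is then quadratic in $r_k$, so \eqref{eq:next} eventually becomes positive. This proves the claim. After $k_m+1$ all signs equal $1$, and $\bu^k\to\bv_m$.

For $1\le j<m$, let $\mathbf w=\sin\phi\,\bv_{j-1}-\cos\phi\,\e_j$, a unit vector orthogonal to $\bv_j$. At time $k_j$ we have $\bv_{j-1}^\top\bu^{k_j}\ge1-6r_{k_j}$, so $\mathbf w^\top\bu^{k_j}\ge\sin\phi-7r_{k_j}\ge1/m$. For $k_j<k\le k_{j+1}$ we have $\mathbf w^\top X\bs^k\ge0$, so $\mathbf w^\top\bu^k/r_k$ does not decrease. As \eqref{eq:next} is nonnegative at $k=k_{j+1}$,
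\[
12r_{k_{j+1}}\ge\big(\mathbf w^\top\bu^{k_{j+1}}\big)^2\ge\Big(\frac{r_{k_{j+1}}}{mr_{k_j}}\Big)^2,
\qquad\text{that is,}\qquad12m^2r_{k_{j+1}}\le(12m^2r_{k_j})^2 .
\]
Since $12m^2r_0\le\frac14$, this gives $r_{k_m}/r_0\le2^{-(2^m-2)}$. On the other hand, \eqref{eq:r} gives $r_{k_m}/r_0\ge(1+6m/\beta)^{-k_m}$. The theorem follows from $k^\star>k_m$.
\end{proof}

\section{An Upper Bound Under Additional Assumptions}\label{sec:upper}

In both examples, the matrix $\tau S+X^\top\PD(XS)$ has a zero entry during each wait. A step bound is available if its entries are bounded away from zero and $\beta$ is small. We write $\log^+x=\max\{0,\log x\}$.

\begin{theorem}[Step bound for PAMe \eqref{alg:pame}]\label{th:upper}
Let $0\le\gamma<\min\{1,\beta\tau/\|X\|_2^2\}$. Assume that there are $\sigma>\beta$ and $\mu>0$ such that, for all $k\ge1$, we have $\sigma_{\min}(XS^k)\ge\sigma$ and every entry of $\tau S^k+X^\top\PD(XS^k)$ has modulus at least $\mu$. Then
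\[
k^\star\le1+\frac{4F^{\max}+\tau nK}{\tau(1-\gamma)}
\left(2+\frac{\log^+\big(6\sqrt K\|X\|_2/\mu\big)}{\log\big((\sigma+\beta)/(2\beta)\big)}\right).
\]
\end{theorem}

\begin{proof}
We count the sign changes as in \cite{wang,yang}, with an extra term that allows for zero signs. Write $\Delta S=S^{k+1}-S^k$ and $\Delta U=U^k-U^{k-1}$, where $k\ge1$. The two updates give $\ip{\tau S^k+X^\top E^k}{\Delta S}\ge0$ and $\ip{XS^k}{\Delta U}\ge\frac\beta2\|\Delta U\|_F^2$. Hence $\Phi_k=\ip{X^\top U^k}{S^{k+1}}+\frac\tau2\|S^{k+1}\|_F^2$ satisfies
\[
\Phi_k-\Phi_{k-1}\ge\tfrac\tau2\|\Delta S\|_F^2+\tfrac\beta2\|\Delta U\|_F^2-\gamma\ip{X^\top\Delta U}{\Delta S}
\ge\tfrac{\tau(1-\gamma)}2\|\Delta S\|_F^2,
\]
by Young's inequality and the bound on $\gamma$. Since $-F^{\max}\le\Phi_k\le F^{\max}+\frac\tau2nK$, there are at most $(4F^{\max}+\tau nK)/(\tau(1-\gamma))$ changes with $k\ge1$.

It remains to bound the time between changes. Suppose that $S^{k+1}=\dots=S^{k+i}=S$. Put $V=\PD(XS)$ and $q=2\beta/(\sigma+\beta)<1$. We have $V=\PD(\beta V+XS)$ and $\sigma_{\min}(\beta V+XS)\ge\sigma+\beta$. So Lemma \ref{lem:lip} gives $\|U^{k+l}-V\|_F\le2\sqrt Kq^l$ for $0\le l\le i$, and therefore $\|E^{k+i}-V\|_F\le6\sqrt Kq^{i-1}$. Once $6\sqrt K\|X\|_2q^{i-1}<\mu$, the next sign matrix equals $\sgn(\tau S+X^\top V)$, which does not depend on $i$. Thus $S$ changes by the first such $i$ or never changes. That $i$ is at most the expression in parentheses in the theorem.
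\end{proof}

\begin{remark}
For $\beta<m$, the example of Theorem \ref{th:K1} satisfies every assumption above except the one on $\mu$. So that assumption cannot be dropped in favor of a bound polynomial in $F^{\max}/\tau$, $n$ and the input length.
\end{remark}

\section{Conclusions}\label{sec:con}

The number of steps before the sign variable of PAMe stops was studied. For three components in dimension four and small $\gamma$, it can exceed a tower of height linear in the number of samples, on integer data of polynomial magnitude. For one component and $\gamma=0$, it can be exponential in $F^{\max}/\tau$. Hence the explicit bounds that \cite{yang} gives for $\beta=0$ do not extend to PAMe, even under the full rank assumption. A bound was recovered by assuming a threshold gap and a small $\beta$.

The examples use exact arithmetic and exact relations between the data and the parameters, so they do not describe typical inputs. We have not determined whether tower-type growth can occur for $K\le2$, or when $\beta<\sigma_{\min}(XS^k)$ at every step. We also do not know whether $k^\star$ has a computable upper bound on all rational inputs with small $\gamma$.

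\end{document}
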